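# Noise Gain of Compressive OFDM Recovery in Presence of Timing Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much noise is amplified when an OFDM signal with $K$ known active subcarriers is recovered from $M=K+r$ Gaussian measurements per symbol, taken with a timing offset. The known rank conditions suggest that the offset is almost free: $r=1$ suffices once $K$ frames are collected. We first show that, however many frames are collected, some symbol suffers a noise gain of at least $2^{K/r}$, up to a polynomial factor. We then bound the gain of every symbol from both sides by the coefficients of one explicit polynomial. The bounds agree up to polynomial factors for every subcarrier set when $r=1$, and for every $r$ when the two parts of the cut Fourier matrix are well conditioned. For adjacent subcarriers the exponent is at least of order $K^2/r$. Finally, we show that the loss is confined to about $K/r$ symbols at the ends of the record.

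## I. Introduction

Wideband cognitive receivers can avoid Nyquist-rate conversion by taking a few random linear measurements of each signal frame [2]. If the receiver is not synchronized with an OFDM transmitter, every frame mixes two consecutive symbols. Razavi, Valkama and Cabric [1] studied the resulting block bidiagonal system. For known active subcarriers, they gave conditions under which it has full column rank, and their identification algorithm solves such a system at each iteration. Rank conditions leave open how accurately the symbols can be recovered in noise.

Related conditioning questions have been studied in other settings. The works [3], [4] show that eigenvalue clustering makes controllability Gramians exponentially ill conditioned. In the opposite direction, [5, Thm. 5] and [6, Thm. 4.1] bound the inverses of Gramians and of random block Krylov matrices. Those bounds are a polynomial in the problem parameters raised to the number of blocks, so they do not determine an exponential rate. Causal left inverses of MIMO channels are studied in [7], and their worst-case size is the subject of the matrix corona problem [8]. These results concern deterministic channels. To our knowledge, matching exponents have not been obtained for a tall Gaussian two-tap system, even with identically distributed entries.

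**Our contribution:** We show that the noise gain is governed by the polynomial

$$Q(x)=\frac{\det(\Sigma_1+x\Sigma_2)}{\det(\Sigma_1+\Sigma_2)}=\sum_{p=0}^K q_px^p, \tag{1}$$

where $\Sigma_1,\Sigma_2$ are the Gram matrices of the active subcarriers on the two sides of the frame boundary. Near the start of the record, symbol $n$ has gain $q_{nr}^{-1/r}$, up to a polynomial factor and one ratio of adjacent coefficients. The gain becomes polynomial when $nr$ reaches the index of the largest coefficient.

The lower bound is a subharmonicity argument in the tradition of Bode's integral. The upper bound uses Van Dooren's staircase reduction [9], also used in [5], with the Gaussian invariance familiar from [10]. Its main new ingredient is an exact second-moment identity for powers of a shifted Cholesky factor. We estimate that moment through the classical symmetry of spherical functions [11].

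**Paper organization:** Section II gives the model. Section III presents the two main theorems, and Section IV derives their consequences for stable recovery. Section V treats three subcarrier allocations, and Section VI concludes. The upper bound is proved in the Appendix.

**Notations and Mathematical Preliminaries:** We write $X^*$, $X^+$ and $\|X\|$ for the adjoint, pseudoinverse and operator norm. The sum and the average of the principal minors of order $m$ of $Z$ are $e_m(Z)$ and $\bar e_m(Z)$. The mean of $f$ over the circle $|\lambda|=\rho$ is $\langle f\rangle_\rho$.

For nonnegative random variables, $X\lesssim Y$ means that, for an absolute constant $c$,

$$\Pr\{X\le (M/\delta)^cY\}\ge1-\delta\qquad\text{for all }0<\delta<1.$$

We write $X\asymp Y$ if also $Y\lesssim X$. A bounded number of such relations may be multiplied. Polynomially many in $M$, with a common $c$, hold simultaneously by the union bound. Markov's inequality gives $X\lesssim\mathbb E[X\mid\mathcal F]$ for any conditioning $\mathcal F$.

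A *standard Gaussian* matrix has independent $\mathcal{CN}(0,1)$ entries. If $G$ is such a matrix of size $a\times b$, with $b\le a\le M$, then $\|G\|\lesssim1$ and $\|G^+\|\lesssim1$ [12]. Moreover, $\det G^*G$ is a product of independent gamma variables of shapes $a-b+1,\dots,a$. If $\xi$ is a product of independent mean-one gamma variables with distinct shapes in $\{1,\dots,M\}$, then

$$\mathbb E\,\xi^{-1/2}\le\sqrt\pi\prod_{a=2}^M\sqrt{\frac a{a-1}}\le2\sqrt M. \tag{2}$$

In particular, $\xi\asymp1$.

## II. System Model

We use the model of [1]. There are $N_o$ subcarriers, a cyclic prefix of length $N_{CP}\le N_o$, and $N=N_o+N_{CP}$ samples per symbol. The active set $\mathcal S$, of size $K$, and the offset $d$ are fixed and known.

Let $F$ be the $N\times K$ matrix with entries $N_o^{-1/2}e^{2\pi itf/N_o}$, where $-N_{CP}\le t<N_o$ and $f\in\mathcal S$. Let $F_1$ be its last $d$ rows and $F_2$ its first $N-d$ rows. The measurement matrix $A=[A_1\ A_2]$ is standard Gaussian of size $M\times N$, where $M<N$ and $A_1$ has $d$ columns. With $B_i=A_iF_i$, the $L$ collected frames are

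$$z[t]=B_1s[t-1]+B_2s[t]+Aw[t],\qquad t=1,\dots,L.$$

Let $\mathcal B$ be the matrix that maps $s=(s[0],\dots,s[L])$ to the noiseless frames. We put $r=M-K$ and assume exactly the dimension conditions of [1, Thm. 2]:

$$K\le d\le N-K,\qquad Lr\ge K. \tag{3}$$

The *noise gain* $\gamma_n$ is the least constant such that

$$\|s[n]\|^2\le\gamma_n\|\mathcal Bs\|^2\qquad\text{for all }s.$$

Equivalently, it is the squared norm of block row $n$ of $\mathcal B^+$. All eigenvalues of $AA^*$ are $\asymp N$, since $\mathbb E\operatorname{tr}AA^*=MN$ and $\mathbb E\operatorname{tr}(AA^*)^{-1}=M/(N-M)$. For white noise $w$ of variance $\sigma_w^2$, the least-squares and best linear unbiased estimates of $s[n]$ therefore both have mean squared error $\asymp N\sigma_w^2\gamma_n$. A synchronized receiver has gain $\asymp1$ on every observed symbol.

Put $\Sigma_i=F_i^*F_i$. Both matrices are positive definite by (3) and the Vandermonde determinant, and $I\preceq\Sigma_1+\Sigma_2\preceq2I$. Let $0<\tau_1\le\dots\le\tau_K<1$ be the eigenvalues of $(\Sigma_1+\Sigma_2)^{-1}\Sigma_1$. A change of basis, which alters gains by at most a factor of two, lets us assume

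$$B_1=G_1\operatorname{diag}(\sqrt{\tau_i}),\qquad B_2=G_2\operatorname{diag}(\sqrt{1-\tau_i}),$$

with $G_1,G_2$ independent and standard Gaussian. Thus $b:=\|B_1\|+\|B_2\|\lesssim1$.

The polynomial (1) equals $\prod_i(\tau_i+(1-\tau_i)x)$. Hence $(q_p)$ is the law of a sum of independent Bernoulli variables, and it is positive and log-concave. Fix a mode $p_*$ of this law. Define $p_n$ to be the point nearest to $p_*$ in

$$J_n=\{p\in\{0,\dots,K\}:\ p\le nr,\ \ K-p\le(L-n)r\}.$$

This interval is nonempty by (3). Finally, with $q_{-1}=q_{K+1}=0$, put

$$\kappa_p=\frac{\max(q_{p-1},q_p,q_{p+1})}{q_p}\le\frac K{\tau_1(1-\tau_K)}. \tag{4}$$

The inequality holds because the largest adjacent ratios are $q_1/q_0$ and $q_{K-1}/q_K$.

Reversing time exchanges $B_1$ with $B_2$, $n$ with $L-n$, and $p$ with $K-p$. In the proofs we may therefore assume $p_n\le p_*$.

## III. Effects of Timing Offset on the Noise Gain

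The following theorems bound the gain from both sides. Their probabilistic conclusions hold simultaneously for all $L\ge K/r$ and $0\le n\le L$.

**Theorem 1.** *Let $P(\lambda)=B_1+\lambda B_2$ and $m(\rho)=\langle\log\det P^*P\rangle_\rho$. For any matrices $B_1,B_2$ such that $\mathcal B$ has full column rank,*

$$\gamma_n\ge\frac{\rho^{2n}}{4Kb^2}\exp\frac{m(1)-m(\rho)}r,\qquad0<\rho\le1. \tag{5}$$

*In the Gaussian model, $\gamma_n\gtrsim q_{p_n}^{-1/r}$.*

*Proof.* Let $[H_1\cdots H_L]$ be block row $n$ of $\mathcal B^+$, and put $H(\lambda)=\sum_tH_t\lambda^{t-1}$. Testing on the sequences $s[t]=\lambda^ts[0]$ and using Parseval's identity, we get

$$HP=\lambda^nI_K,\qquad\langle\|H\|^2\rangle_1\le K\gamma_n.$$

The matrix $P(\lambda)$ has rank $K$ for every $\lambda$. At $\lambda=0$ this follows from the first block column of $\mathcal B$.

Put $R=\lambda^nI_M-PH$, so that $RP=0$. The exterior power $\wedge^rR$ then factors through the functional

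$$\omega(\lambda):v_1\wedge\dots\wedge v_r\mapsto\det[P(\lambda),v_1,\dots,v_r].$$

This functional is polynomial in $\lambda$ and satisfies $\|\omega\|^2=\det P^*P>0$. Hence $\wedge^rR=g\,\omega$ for an entire vector function $g$.

For $\lambda\ne0$, the matrix $\lambda^{-n}R$ is a projection of rank $r$, so $\|g\|\|\omega\|\ge|\lambda|^{nr}$. On the unit circle $\|PH\|\ge1$, so $\|g\|\|\omega\|\le\|R\|^r\le(2b\|H\|)^r$. Since $\log\|g\|$ is subharmonic,

$$2nr\log\rho-m(\rho)\le\langle\log\|g\|^2\rangle_\rho\le\langle\log\|g\|^2\rangle_1\le r\log(4Kb^2\gamma_n)-m(1).$$

This proves (5).

In the Gaussian model, full column rank holds almost surely by [1], or by Theorem 2 below, whose proof is independent. For each $\lambda$,

$$\det P^*P=\frac{M!}{r!}\,Q(|\lambda|^2)\,\xi(\lambda),$$

with $\xi(\lambda)$ as in (2). By Jensen's inequality, $\Xi=\exp\langle\log\xi\rangle_\rho$ satisfies $\mathbb E\,\Xi\le1$ and $\mathbb E\,\Xi^{-1/2}\le2\sqrt M$. Thus $\Xi\asymp1$, and for each fixed $x=\rho^2\le1$,

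$$\gamma_n\gtrsim\big(x^{nr}/Q(x)\big)^{1/r}.$$

If $p_n=p_*$, take $x=1$ and use $q_{p_*}\ge1/(K+1)$. If $p=p_n<p_*$, then $p=nr$, and we take $x=q_p/q_{p+1}\le1$. By log-concavity, $q_px^p$ is the largest term of $Q(x)$, so $Q(x)\le(K+1)q_px^p$. At most $K+1$ values of $x$ are used, which gives uniformity in $L$ and $n$. ∎

**Theorem 2.** *In the Gaussian model,*

$$\gamma_n\lesssim\kappa_{p_n}^{\,1-1/r}\;q_{p_n}^{-1/r}.$$

*Proof.* See the Appendix. ∎

For $r=1$ the two theorems give $\gamma_n\asymp1/q_{p_n}$ for every $\mathcal S$ and $d$. By (4), they also match for every $r$ whenever $\tau_1$ and $1-\tau_K$ are at least a fixed negative power of $M$. Otherwise the factor $\kappa_{p_n}^{1-1/r}$ remains between them.

The theorems have a simple interpretation. Each frame supplies $r$ surplus equations. Symbol $n$ can therefore obtain at most $nr$ of its $K$ coordinates from the past and at most $(L-n)r$ from the future, and $J_n$ lists the possible splits. The stable split takes $p_*$ coordinates from the past. Near an end of the record this split is unavailable, and the decoder must run a recursion in its unstable direction.

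## IV. Stable Recovery

### A. Recovering the whole record

**Corollary 1.** *Let $q_{\min}=\min(q_0,q_K)=\min_i\det\Sigma_i/\det(\Sigma_1+\Sigma_2)$. Uniformly in $L$,*

$$[\tau_1(1-\tau_K)]^{1-1/r}\,q_{\min}^{1/r}\ \lesssim\ \sigma_{\min}^2(\mathcal B)\ \lesssim\ q_{\min}^{1/r}\ \le\ 2^{-K/r}.$$

*Proof.* We have $p_0=0$, $p_L=K$ and $q_0q_K=\prod_i\tau_i(1-\tau_i)\le4^{-K}$. Since $\sigma_{\min}^{-2}\ge\max(\gamma_0,\gamma_L)$, Theorem 1 gives the upper bounds.

For the lower bound, choose for each $n$ a run of $L_0=\lceil K/r\rceil$ consecutive frames that involves $s[n]$. Apply Theorem 2 to that run, using (4) and $q_p\ge q_{\min}$, and sum over $n$. Each frame is counted at most $2L_0\le2K$ times. ∎

Polynomial conditioning thus requires a surplus $r$ of order at least $K/\log M$, although the rank condition is met with $r=1$.

### B. Discarding the edge symbols

**Corollary 2.** *For every $\mathcal S$, $d$ and $L$ satisfying (3):*

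1. *All but fewer than $K/r+2$ symbols have $\gamma_n\asymp1$.*
2. *For each $\varepsilon>0$, at least $(1-2\varepsilon)K/r$ symbols have $\gamma_n\gtrsim\exp(2\varepsilon^2K/r)$.*

*Proof.* Apart from the first $\lceil p_*/r\rceil$ and the last $\lceil(K-p_*)/r\rceil$ symbols, we have $p_n=p_*$. Then $\kappa_{p_n}=1$ and $q_{p_n}\ge1/(K+1)$, which proves part 1.

Let $\mu=\sum_i(1-\tau_i)$. If $nr\le\mu-\varepsilon K$ or $(L-n)r\le K-\mu-\varepsilon K$, then $|p_n-\mu|\ge\varepsilon K$. Hoeffding's inequality gives $q_{p_n}\le e^{-2\varepsilon^2K}$. The two ranges of $n$ are disjoint by (3), and together they contain at least $(1-2\varepsilon)K/r$ indices. ∎

When $K/r$ grows faster than $\log M$, the number of unstable symbols is therefore $(1+o(1))K/r$, whatever the subcarriers and the offset. Ordinary least squares followed by discarding the edge symbols is polynomially stable.

## V. Examples and Analysis

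Put $\theta=d/N$, and assume $1/M\le\theta\le1-1/M$.

*Equally spaced subcarriers.* Suppose that $K$ divides $N_o$, $N_{CP}$ and $d$, and that $\mathcal S$ has spacing $N_o/K$. Then all $\tau_i$ equal $\theta$, and $q_p=\binom Kp(1-\theta)^p\theta^{K-p}$. With $\mathrm{KL}$ denoting binary relative entropy,

$$\gamma_n\asymp\exp\Big(\frac Kr\,\mathrm{KL}\Big(\frac{p_n}K\,\Big\|\,1-\theta\Big)\Big),\qquad\sigma_{\min}^2(\mathcal B)\asymp\min(\theta,1-\theta)^{K/r}.$$

The base $2$ in Corollary 1 is attained at a half-symbol offset. Here $F_1$ and $F_2$ both have orthogonal columns, so the loss comes entirely from mixing adjacent symbols before compression.

*Random subcarriers.* Let $\mathcal S$ be uniformly random, let $\theta$ be fixed, and let $K^2/N_o\to0$. By Parseval's identity, the off-diagonal parts of $\Sigma_1$, $\Sigma_2$ and their sum have expected squared Frobenius norm at most $K^2/(4N_o)$. Hence $q_0/\theta^K\to1$, $q_K/(1-\theta)^K\to1$ and $\max_i|\tau_i-\theta|\to0$ in probability. The same formula for $\sigma_{\min}$ therefore holds for all but a vanishing fraction of sets $\mathcal S$.

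*Adjacent subcarriers.* Let $\mathcal S$ be an interval, let $d<N_o$, and put $\beta=\sin(\pi d/(2N_o))<1$. After a rotation, the nodes of $F_1$ lie on the arc $e^{i\varphi}$, $|\varphi|\le\pi d/N_o$. Let $\mathsf T_j$ be the Chebyshev polynomial. For $j\ge1$, the function

$$2\beta^je^{ij\varphi/2}\,\mathsf T_j\big(\sin(\varphi/2)/\beta\big)$$

is a polynomial of degree $j$ in $e^{i\varphi}$ with unimodular leading coefficient. It is bounded by $2\beta^j$ on the arc. Gram–Schmidt orthogonalization gives $q_0\le\det\Sigma_1\le4^K\beta^{K(K-1)}$, and so

$$\gamma_0\gtrsim4^{-K/r}\beta^{-K(K-1)/r}.$$

Contiguous Fourier submatrices are known to be exponentially ill conditioned [13]. Compression compounds this effect, because the gain depends on the product of all their singular values.

## VI. Conclusion

We quantified the noise amplification behind the rank conditions for compressive OFDM recovery with a timing offset. It is at least exponential in $K/(M-K)$, its profile along the record is described by the coefficients of (1), and it affects only about $K/(M-K)$ edge symbols. The polynomial factors were not optimized, so the results describe large systems. Inequality (5) holds for any measurement matrix, whereas the upper bound uses the unitary invariance of complex Gaussian measurements.

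## Appendix: Proof of Theorem 2

The proof rests on two lemmas. Call a random tall matrix $B$ *isotropic* if it has full column rank almost surely and $UB$ has the law of $B$ for every fixed unitary $U$. Such a matrix has the law of

$$G(G^*G)^{-1/2}(B^*B)^{1/2}, \tag{6}$$

where $G$ is standard Gaussian and independent of $B$.

**Lemma 1.** *Let $B_1$ be isotropic of size $(K+r)\times K$, and let $B_2$ be a fixed matrix of the same size with full column rank. Fix $1\le k\le K$ and phases $\phi_1,\dots,\phi_{k-1}$. There is a random unitary $Y$ with the following properties, where $W$ and $W_-$ denote the first $k$ and $k-1$ rows of $YB_1$.*

1. *$YB_1$ has the law of $B_1$, and $YB_2$ is a function of $W_-$.*
2. *The first $r$ rows of $YB_2$ vanish. The next $k-1$ rows equal $TW_-$, where $T$ is lower triangular, $\arg T_{ii}=\phi_i$, and*

$$T^*T=Z:=\big(W_-(B_2^*B_2)^{-1}W_-^*\big)^{-1}. \tag{7}$$

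*Proof.* Apply to both matrices a fixed unitary that annihilates the first $r$ rows of $B_2$. Its other $K$ rows are then linearly independent.

For $i=1,\dots,k-1$, proceed as follows. Let $w_1,\dots,w_i$ be the first rows of the current $B_1$. They are linearly independent by (6). The last $K-i+1$ rows of the current $B_2$ have a combination, with a unit coefficient vector, in $\operatorname{span}(w_1,\dots,w_i)$. Apply a unitary on rows $r+i,\dots,r+K$ that puts this combination in row $r+i$. Its coefficient on $w_i$ is nonzero by linear independence, and we choose its phase to be $\phi_i$.

This unitary can be chosen as a measurable function of $w_1,\dots,w_i$, and neither it nor any later step changes these rows. Given these rows, the remaining rows of $B_1$ are left-unitarily invariant. Each step therefore preserves the law of $B_1$, which proves part 1.

The bottom $K\times K$ block $X$ of $YB_2$ satisfies $X(B_2^*B_2)^{-1}X^*=I$. The leading block of order $k-1$ of this identity gives (7). ∎

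The first $k$ rows of $YB_2$ thus equal $CW$, where $C$ is the $k\times k$ matrix with

$$C_{i+r,l}=T_{il}\quad(l\le i\le k-r) \tag{8}$$

and all other entries zero. In particular, $C^j=0$ when $jr\ge k$.

**Lemma 2.** *Let $Z$ be a Haar unitary conjugate of a fixed positive definite matrix of order $k-1$. Write $Z=T^*T$, where $T$ is lower triangular and its diagonal phases are independent, uniform and independent of $Z$. Put $D_i=|T_{ii}|^2$ and define $C$ by (8). For $1\le j\le(k-1)/r$,*

$$\mathbb E\|C^j\|_F^2=(k-jr)\,\mathbb E\prod_{t=1}^jD_{k-tr}\ \le\ k\,\bar e_{jr}(Z)^{1/r}.$$

*Proof.* Let $T_m$ be the leading $m\times m$ block of $T$, and put $Z_m=T_m^*T_m$. Then $Z_m^{-1}$ is the leading block of $Z^{-1}$, and

$$D_m=[Z_m]_{mm}=\det Z_m/\det Z_{m-1}.$$

Conjugating $Z$ by a unitary on coordinates $l,\dots,m$ therefore conjugates $Z_m$ in the same way. It leaves $Z_{l-1}$ and every $D_i$ with $i\notin[l,m]$ unchanged.

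*The identity.* Let $f_{j,l}$ be the squared norm of row $l$ of $C^j$, averaged over the phases. It is a function of $Z_{l-1}$, and $f_{0,l}=1$.

Distinct rows of $C^j$ are orthogonal on average over the phases. This is clear for $j=0$. For $j\ge1$, row $l$ is either zero or $e^{i\phi_{l-r}}$ times a vector free of that phase, and earlier rows do not involve that phase. Consequently, for $j\ge1$,

$$f_{j,i+r}=\sum_{l\le i}|T_{il}|^2f_{j-1,l}.$$

Summing over $i\le m$, where $m\le k-r$, gives

$$\sum_{i\le m+r}f_{j,i}=\sum_{l\le m}[Z_m]_{ll}\,f_{j-1,l}.$$

Let $h\ge0$ be a function of $D_{m+1},\dots,D_{k-1}$. Exchanging coordinates $l$ and $m$ preserves the law of $Z$, fixes $h$ and $f_{j-1,l}$, and turns $[Z_m]_{ll}$ into $D_m$. Hence

$$\mathbb E\Big[h\sum_{i\le m+r}f_{j,i}\Big]=\mathbb E\Big[hD_m\sum_{l\le m}f_{j-1,l}\Big].$$

Starting from $h=1$ and iterating with $m=k-r,\dots,k-jr$ proves the identity.

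*The inequality.* The function $\psi(\alpha)=\mathbb E\prod_iD_i^{\alpha_i-i}$ is convex on $\mathbb R^{k-1}$. It is also symmetric. This is the Weyl symmetry of spherical functions [11], and we include the short verification.

Conjugate $Z$ by an independent Haar unitary on coordinates $i,i+1$. Let $\lambda_1\le\lambda_2$ be the eigenvalues of the trailing $2\times2$ block of $Z_{i+1}$. Then $D_{i+1}$ is uniform on $[\lambda_1,\lambda_2]$, we have $D_iD_{i+1}=\lambda_1\lambda_2$, and the other $D_l$ are unchanged. Conditionally,

$$\mathbb E\,D_i^{\alpha_i-i}D_{i+1}^{\alpha_{i+1}-i-1}=\frac{(\lambda_1\lambda_2)^{-i}}{\lambda_2-\lambda_1}\int_{\lambda_1}^{\lambda_2}\Big(\frac{\lambda_1\lambda_2}x\Big)^{\alpha_i}x^{\alpha_{i+1}}\frac{dx}x,$$

read as a limit if $\lambda_1=\lambda_2$. The substitution $x\mapsto\lambda_1\lambda_2/x$ exchanges $\alpha_i$ and $\alpha_{i+1}$. Thus $\psi$ is symmetric, and hence Schur-convex.

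Obtain $\alpha$ from $(1,\dots,k-1)$ by adding $1$ at positions $k-r,\dots,k-jr$. Obtain $\alpha'$ by instead adding $1/r$ at each of the last $jr$ positions. Both vectors are nondecreasing and have the same sum. The amounts added to their last $m$ entries are $\min(j,\lfloor m/r\rfloor)$ and $\min(j,m/r)$, respectively. So $\alpha'$ majorizes $\alpha$, and

$$\mathbb E\prod_{t=1}^jD_{k-tr}\le\mathbb E\,(D_{k-jr}\cdots D_{k-1})^{1/r}.$$

The product in parentheses is the trailing principal minor of $Z$ of order $jr$, whose mean is $\bar e_{jr}(Z)$. Jensen's inequality finishes the proof. ∎

We now prove Theorem 2. Fix $p\le p_*$ and put $k=K-p$. We will show that

$$\gamma_n\lesssim\kappa_p(\kappa_pq_p)^{-1/r}\quad\text{simultaneously for all }L,n\text{ with }p\in J_n. \tag{9}$$

A union bound over $p$ and time reversal then give the theorem.

Apply Lemma 1 conditionally on $B_2$ and on independent uniform phases. Then $YB_1$, $B_2$ and the phases are independent. The matrix $Z$ in (7) is unitarily invariant and independent of the phases, so Lemma 2 applies conditionally on its spectrum. Let $V$, a function of $W$, have orthonormal columns spanning $\ker W$.

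If $k=0$, take $Y=I$ and $V=I$, and omit Step 2 and all terms containing $W^+$. If $p=0$, omit Step 3 and all primed terms.

**Step 1: Sums of minors.** Let $\mathcal I$ be a set of $h\le K$ row indices, and let $X$ consist of these rows of $YB_1$. Define $v(\mathcal I)$ as the sum of $|\det|^2$ over the square matrices obtained by appending $K-h$ rows of $B_2$ to $X$. If $V_X$ is an orthonormal basis of $\ker X$, the Cauchy–Binet and Jacobi identities give

$$v(\mathcal I)=\det(XX^*)\det(V_X^*B_2^*B_2V_X)=\det(B_2^*B_2)\det\big(X(B_2^*B_2)^{-1}X^*\big). \tag{10}$$

The entries are independent and centered, so each of the $\binom M{K-h}$ squared determinants has mean $h!\,(K-h)!\,q_{K-h}$. Hence

$$\mathbb Ev(\mathcal I)=\frac{h!}{(h+r)!}\,M!\,q_{K-h},\qquad M^{-r}\le\frac{h!}{(h+r)!}\le1. \tag{11}$$

We also have

$$v(\mathcal I)\gtrsim\mathbb Ev(\mathcal I). \tag{12}$$

To see this, write $X=G\operatorname{diag}(\sqrt{\tau_i})$ and condition on $X$ in the first formula of (10). It shows that $v(\mathcal I)$ has the law of $\det(G'^*G')$ times

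$$\det(XX^*)\det\big(V_X^*\operatorname{diag}(1-\tau_i)V_X\big)=\sum_{|\mathcal J|=h}|\det G_{\mathcal J}|^2\prod_{i\in\mathcal J}\tau_i\prod_{i\notin\mathcal J}(1-\tau_i).$$

Here $G'$ is an independent standard Gaussian matrix of size $M\times(K-h)$, and $G_{\mathcal J}$ is a column submatrix of $G$. Thus $v/\mathbb Ev$ is a convex combination of variables of the type in (2), with shapes $1,\dots,h$ and $h+r+1,\dots,M$. Convexity of $x^{-1/2}$ and Markov's inequality prove (12).

**Step 2: Coordinates recovered from the future.** Let $\mathcal I_0=\{1,\dots,k-1\}$. By (7), (10) and Jacobi's identity, the principal minor of $Z$ on $\mathcal J$ is $v(\mathcal I_0\setminus\mathcal J)/v(\mathcal I_0)$. Apply Markov's inequality to the average of the numerators, and (12) to the denominator. With (11), this gives

$$\bar e_m(Z)\lesssim M^r\frac{q_{p+1+m}}{q_{p+1}}\le\frac{M^r}{\kappa_pq_p}.$$

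For the last inequality, note that $\kappa_pq_p=q_{p+1}$ if $p<p_*$, while the ratio of coefficients is at most one if $p=p_*$. Lemma 2 yields

$$a:=\sum_{j\ge0}\|C^j\|\lesssim(\kappa_pq_p)^{-1/(2r)}. \tag{13}$$

**Step 3: Coordinates recovered from the past.** Let $B_i'$ consist of the last $p+r$ rows of $YB_iV$. The first $k$ rows of these matrices vanish, so $B_2'^*B_2'=V^*B_2^*B_2V$.

Condition on $B_2$, $W$ and the phases. Then $B_2'$ is fixed and $B_1'$ is isotropic. If $U$ is an independent Haar unitary, $UB_1'$ is independent of $U$. Therefore $UB_2'$ is isotropic and independent of $UB_1'$.

Apply Lemma 1 again with fresh phases. This time $UB_2'$ is the isotropic matrix, $UB_1'$ is the fixed one, and $p$ replaces both $K$ and $k$. Denote the resulting matrices by $Y',W',Z',C'$. Lemma 2 applies to them as before.

By (6), $W'=\Theta(B_2'^*B_2')^{1/2}$, where $\Theta$ has the law of $G_0(G^*G)^{-1/2}$. Here $G$ is standard Gaussian of size $(p+r)\times p$, and $G_0$ is its top square block. Hence

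$$\|\Theta^{-1}\|\lesssim1,\qquad|\det\Theta|^{-2}\lesssim\binom{p+r}r\le M^r. \tag{14}$$

The matrix $Z'$ is a Schur complement of $\hat Z=(W'^{-1})^*B_1'^*B_1'W'^{-1}$. It is therefore dominated by the leading block of $\hat Z$, and $e_m(Z')\le e_m(\hat Z)$. Moreover, $|\det W'|^2e_m(\hat Z)$ is the coefficient of $x^m$ in

$$\det(W'^*W'+xB_1'^*B_1').$$

By Cauchy–Binet, this coefficient can only increase when $W'^*W'$ is replaced by $B_2'^*B_2'$. Put $\mathcal I_1=\{1,\dots,k\}$. For every $p\times K$ matrix $X$,

$$\Big|\det\begin{bmatrix}W\\X\end{bmatrix}\Big|^2=\det(WW^*)\,|\det XV|^2.$$

Combining these facts with (10)–(12) and (14), we obtain

$$e_m(Z')\le|\det\Theta|^{-2}\sum_{\mathcal I\supseteq\mathcal I_1,\ |\mathcal I|=k+m}\frac{v(\mathcal I)}{v(\mathcal I_1)}\lesssim M^{2r}\binom{p+r}m\frac{q_{p-m}}{q_p}.$$

Now $q_{p-m}\le q_p$ because $p\le p_*$. Also $\binom{p+r}m\le M^{r+1}\binom{p-1}m$ for $m\le p-1$. Thus $\bar e_m(Z')\lesssim M^{3r+1}$, and Lemma 2 gives

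$$a':=\sum_{j\ge0}\|C'^j\|\lesssim1. \tag{15}$$

**Step 4: Changes of coordinates.** Write $W=[G_a\ G_b]\operatorname{diag}(\sqrt{\tau_i})$, where $G_b$ is $k\times k$. Then

$$\|W^+\|^2\le\|G_b^{-1}\|^2/\tau_{p+1}\lesssim1/\tau_{p+1}.$$

If $y=(y_a,y_b)\in\ker W$, the ordering of the $\tau_i$ gives $\|y_b\|\le\|G_b^{-1}G_a\|\|y_a\|$. Also $\|B_2y\|\ge\sigma_{\min}(G_2)\sqrt{1-\tau_p}\,\|y_a\|$. These bound $\sigma_{\min}(B_2V)$ from below, and (14) gives

$$\|W'^{-1}\|^2\lesssim1/(1-\tau_p).$$

The numbers $\nu_i=(1-\tau_i)/\tau_i$ are nonincreasing, and $q_p/q_0$ is their $p$-th elementary symmetric function. Every set of $p$ indices misses an index at most $p+1$ and contains an index at least $p$. Hence $\nu_{p+1}q_p\le Kq_{p+1}$ and $q_p\le K\nu_pq_{p-1}$. Since $q_{p-1}\le q_p$, it follows that $1/\tau_{p+1}\le1+K\kappa_p$ and $1/(1-\tau_p)\le1+K$. Therefore

$$\|W^+\|^2\lesssim\kappa_p,\qquad\|W'^{-1}\|\lesssim1. \tag{16}$$

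**Step 5: Reconstruction.** Suppose that $p\in J_n$ and that $z=\mathcal Bs$ has norm at most one. Put $u[t]=Ws[t]$. The first $k$ rows of $Yz[t]$ give

$$u[t-1]+Cu[t]=\zeta[t],\qquad\|\zeta[t]\|\le1.$$

For $t\le n$ we have $(L-t)r\ge k$, so $C^{L-t}=0$. Thus

$$u[t]=\sum_{0\le j<k/r}(-C)^j\zeta[t+1+j],\qquad\|u[t]\|\le a.$$

Write $s[t]=W^+u[t]+Vy[t]$. For $1\le t\le n$, the remaining rows of $Yz[t]$ give

$$\|B_1'y[t-1]+B_2'y[t]\|\le1+b\|W^+\|a.$$

Multiply by $Y'U$ and keep the first $p$ rows. The same bound then holds for $\eta[t]=W'y[t]+C'W'y[t-1]$. Since $nr\ge p$, we have $C'^n=0$, and so

$$W'y[n]=\sum_{0\le j<p/r}(-C')^j\eta[n-j].$$

Consequently

$$\sqrt{\gamma_n}\le\|W^+\|a+\|W'^{-1}\|\,a'\,(1+b\|W^+\|a).$$

The right side does not depend on $L$ or $n$. Substituting (13), (15) and (16) proves (9), and with it Theorem 2. ∎
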